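# A Direct Proof of the Unbiasedness of the Poisson–Gaussian Risk Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Poisson–Gaussian unbiased risk estimator (PG-URE) of Le Montagner, Angelini and Olivo-Marin rests on an identity that is usually obtained by conditioning twice, once to apply a Poisson summation formula and once to apply Stein's lemma. We give a short proof that invokes neither result. It uses a first-order equation satisfied by the density of a noisy pixel, the product rule, and one integration in which a sign argument disposes of the boundary terms. The hypotheses are the original ones: the denoiser is weakly differentiable, and its components and their shifted diagonal derivatives are integrable under the noise law. The same integration shows that the cross term of the estimator is integrable, which the original derivation uses without verification.**

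***Index Terms*— Denoising, mixed Poisson–Gaussian noise, PG-URE, Stein's unbiased risk estimate (SURE), integration by parts.**

## I. INTRODUCTION

### A. Risk Estimation Background

A denoiser $\boldsymbol f$ maps a noisy image $\boldsymbol y$ to an estimate of an unknown image $\boldsymbol x$. Its accuracy is commonly measured by the mean squared error (see Fig. 1 for notation):

$$\mathrm{MSE}=\frac1N\|\boldsymbol f(\boldsymbol y)-\boldsymbol x\|_2^2 .\tag{1}$$

An unbiased risk estimator is a function of $\boldsymbol y$ alone that has the same expectation as (1). Constructing one amounts to eliminating $\boldsymbol x$ from $\mathbb E\{\langle\boldsymbol x|\boldsymbol f(\boldsymbol y)\rangle\}$. Stein's lemma [1] does this for Gaussian noise, and a summation formula [2], [3] does it for Poisson noise.

| Notation | Definition |
|---|---|
| $N$ | Number of pixels. |
| $\boldsymbol e_k$, $\mathbf 1$ | The $k$th basis vector of $\mathbb R^N$, and the vector of ones. |
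| $\partial_k$ | Weak derivative in the $k$th variable. |
| $\boldsymbol f^{[-\zeta]}(\boldsymbol y)$ | The vector with components $f_k(\boldsymbol y-\zeta\boldsymbol e_k)$. |
| $\operatorname{Div}\boldsymbol f^{[-\zeta]}(\boldsymbol y)$ | The sum $\sum_k\partial_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)$. |

Fig. 1. Notation. The image $\boldsymbol x$ is deterministic throughout.

### B. PG-URE and Its Existing Derivations

Luisier, Blu and Unser [4] obtained an unbiased risk estimator for the sum of a Poisson and a Gaussian variable. Le Montagner, Angelini and Olivo-Marin [5] introduced a gain parameter and stated the theorem considered here [5, Appendix A]. Their proof freezes the Gaussian noise to apply the Poisson formula, then freezes the Poisson counts to apply Stein's lemma. The same route is taken in [6, Appendix A.3], and the recent survey [7] also presents the result as a combination of these two identities.

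Two more general approaches are related to ours. The first treats infinitely divisible laws [8], [9]. In particular, [9, Remark 3.1] contains the one-dimensional identity for bounded Lipschitz functions, a smaller class than that of [5]. The second, due to Raphan and Simoncelli [10] and developed further by Torres [11], regards the likelihood as an eigenfunction, with eigenvalue $x$, of an operator that does not depend on $x$. Risk estimators are obtained in [10] from the adjoint operator. We adopt this point of view. Our contribution is a short and complete passage from the eigenvalue equation to the theorem, under the hypotheses of [5] alone.

### C. Paper Outline

Sec. II recalls the model and states the result. Sec. III describes the argument and compares it with the existing ones. The complete proof is in Appendix A, apart from the elementary case without Gaussian noise, which is in Appendix B.

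## II. NOISE MODEL AND RISK ESTIMATOR

### A. Mixed Poisson–Gaussian Noise

Let $\boldsymbol x\in[0,\infty)^N$ and $\sigma,\zeta\ge0$. The observation is

$$\boldsymbol y=\zeta\boldsymbol z+\boldsymbol b,\qquad \boldsymbol z\sim\mathcal P(\boldsymbol x/\zeta),\qquad \boldsymbol b\sim\mathcal N(0,\sigma^2\,\mathrm{Id}),\tag{2}$$

where all components of $\boldsymbol z$ and $\boldsymbol b$ are independent. As in [5], the value $\zeta=0$ stands for $\boldsymbol y=\boldsymbol x+\boldsymbol b$. When $\sigma=0$, terms carrying a factor $\sigma^2$ are omitted and no assumption on derivatives is needed.

### B. Unbiased Risk Estimator

The estimator of [5, Eq. (8)] is

$$\begin{aligned}\text{PG-URE}=\frac1N\Big(&\|\boldsymbol f(\boldsymbol y)\|_2^2+\|\boldsymbol y\|_2^2-2\big\langle\boldsymbol y\big|\boldsymbol f^{[-\zeta]}(\boldsymbol y)\big\rangle\\&+2\sigma^2\operatorname{Div}\boldsymbol f^{[-\zeta]}(\boldsymbol y)-\zeta\langle\mathbf 1|\boldsymbol y\rangle\Big)-\sigma^2 .\end{aligned}\tag{3}$$

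We prove that $\mathbb E\{\text{PG-URE}\}=\mathbb E\{\mathrm{MSE}\}$ whenever $\boldsymbol f:\mathbb R^N\to\mathbb R^N$ is weakly differentiable and, for every $k$,

$$\mathbb E\{|f_k(\boldsymbol y)|\}<\infty,\qquad \mathbb E\{|\partial_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)|\}<\infty .\tag{4}$$

This concerns the exact estimator (3), not the Taylor and Monte Carlo approximations also studied in [5].

### C. Weak Differentiability

A function is weakly differentiable if it and its first distributional derivatives are locally integrable. We use two textbook properties of such a function $\psi:\mathbb R^N\to\mathbb R$.

- **(W1)** After modification on a Lebesgue null set, $\psi$ is locally absolutely continuous on almost every line parallel to $\boldsymbol e_k$, with derivative $\partial_k\psi$ almost everywhere [12, Theorem 2.1.4].
- **(W2)** The functions $\psi^\pm=\max(\pm\psi,0)$ are weakly differentiable, and $|\partial_k\psi^\pm|\le|\partial_k\psi|$ almost everywhere [13, Lemma 7.6].

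When $\sigma>0$, the vector $\boldsymbol y$ has a density, so the modification in (W1) changes no expectation.

## III. DERIVATION FROM THE PIXEL DENSITY

### A. Why Is One Integration Enough?

For $\sigma>0$, the density $p$ of the pixel $y_k$ satisfies

$$\sigma^2p'(t)+t\,p(t)=x_k\,p(t-\zeta).\tag{5}$$

This equation accounts for both sources of noise, so $\boldsymbol z$ and $\boldsymbol b$ play no further role. It is the eigenvalue equation of [10] for the model (2), and the adjoint form of the identity in [9]. We claim no novelty for it.

Multiplying (5) by a shifted nonnegative test function gives an equation $\sigma^2u'+tu=G$, where $u\ge0$ and $G$ is integrable by (4). The desired identity is $\int tu=\int G$. The difficulty is to show that $tu$ is integrable and that $u$ vanishes at infinity, with no growth condition available. Both facts follow by integrating from $0$ to $r$, because $u(r)$ and $\int_0^r tu$ are nonnegative and cannot cancel each other. Obtaining a moment bound from a sign in this way is a familiar device in Gaussian analysis.

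### B. Comparison With the Existing Derivations

The calculation in [5] is brief once its two lemmas are granted. A self-contained version of it requires:

1. a proof of Stein's lemma for weakly differentiable functions on $\mathbb R^N$;
2. a proof of the Poisson summation formula;
3. two conditioning arguments, in which the hypotheses of these lemmas are deduced from (4);
4. a justification for splitting $\mathbb E\{\langle\boldsymbol y-\boldsymbol b|\boldsymbol f^{[-\zeta]}(\boldsymbol y)\rangle\}$ into two expectations.

The last point is left implicit in [5]. Stein's lemma gives the integrability of $b_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)$ for each fixed $\boldsymbol z$, and a further estimate is needed to sum over $\boldsymbol z$. Starting instead from [9] requires a covariance representation for infinitely divisible laws, followed by an extension from bounded Lipschitz functions to the class (4).

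The proof below has only the scope of item 1. For $\zeta=0$ it is a proof of Stein's lemma. For $\zeta>0$ the only addition is the series computation (6), and every later line is unchanged. That computation replaces item 2, item 3 disappears, and the integrability needed in item 4 comes from the same formula as the identity.

## IV. CONCLUSION

Under weak differentiability and the conditions (4), the unbiasedness of PG-URE follows from a single integration of the density equation (5) against a test function. The argument needs no conditioning on the hidden noise components, no Fourier transform and no approximation by smooth functions. It also establishes the integrability of the cross term in (3).

## APPENDIX A
## PROOF OF THE UNBIASEDNESS OF PG-URE

We first verify the density equation.

*Lemma 1.1:* If $\sigma>0$, then $y_k$ has a positive, continuously differentiable density $p$ that satisfies (5).

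*Proof:* Let $g$ be the density of $\mathcal N(0,\sigma^2)$, so that $\sigma^2g'(t)=-tg(t)$. If $\zeta=0$, then $p(t)=g(t-x_k)$ and (5) is immediate. If $\zeta>0$, then $p(t)=\sum_{n\ge0}\pi_ng(t-n\zeta)>0$, where the weights $\pi_n=e^{-x_k/\zeta}(x_k/\zeta)^n/n!$ satisfy $n\zeta\pi_n=x_k\pi_{n-1}$. Since $g$ and $g'$ are bounded, this series and its termwise derivative converge uniformly. Hence $p$ is continuously differentiable, and

$$\sigma^2p'(t)+tp(t)=\sum_{n\ge1}n\zeta\pi_n\,g(t-n\zeta)=x_k\sum_{n\ge1}\pi_{n-1}\,g(t-n\zeta)=x_kp(t-\zeta).\tag{6}$$

∎

We can now prove the theorem of [5].

*Theorem 1.2:* Let $\boldsymbol y$ follow (2), and let $\boldsymbol f:\mathbb R^N\to\mathbb R^N$ be weakly differentiable and satisfy (4). Then each $y_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)$ is integrable, and

$$\mathbb E\{\langle\boldsymbol x|\boldsymbol f(\boldsymbol y)\rangle\}=\mathbb E\Big\{\big\langle\boldsymbol y\big|\boldsymbol f^{[-\zeta]}(\boldsymbol y)\big\rangle-\sigma^2\operatorname{Div}\boldsymbol f^{[-\zeta]}(\boldsymbol y)\Big\}.\tag{7}$$

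*Proof:* Let $\sigma>0$ (see Appendix B for $\sigma=0$). We fix $k$ and prove the equality of the $k$th terms in (7). By linearity and (W2), we may assume that $f_k\ge0$.

*Averaging over the other pixels.* Write $\boldsymbol y=(y_k,\boldsymbol w)$, where $\boldsymbol w$ collects the other pixels and is independent of $y_k$. Put $h(t)=\mathbb E\{f_k(t,\boldsymbol w)\}$. Since $p$ is bounded away from zero on bounded intervals, (4) shows that $h(a)<\infty$ for some $a$, and that $s\mapsto\mathbb E\{|\partial_kf_k(s,\boldsymbol w)|\}$ is locally integrable. By (W1), almost surely,

$$f_k(t,\boldsymbol w)=f_k(a,\boldsymbol w)+\int_a^t\partial_kf_k(s,\boldsymbol w)\,ds\qquad\text{for all }t.$$

Taking expectations, Fubini's theorem shows that $h$ is finite and locally absolutely continuous, with $h'(t)=\mathbb E\{\partial_kf_k(t,\boldsymbol w)\}$ almost everywhere.

*Product rule.* Let $u(t)=h(t-\zeta)p(t)\ge0$. This function is locally absolutely continuous, and (5) gives, almost everywhere,

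$$\sigma^2u'(t)+tu(t)=x_kh(t-\zeta)p(t-\zeta)+\sigma^2h'(t-\zeta)p(t)=:G(t).\tag{8}$$

By (4), $G$ is integrable, with

$$\int_{\mathbb R}G=\mathbb E\{x_kf_k(\boldsymbol y)\}+\sigma^2\,\mathbb E\{\partial_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)\}.\tag{9}$$

*Integration.* For every real $r$, (8) yields

$$\sigma^2u(r)+\int_0^r tu(t)\,dt=\sigma^2u(0)+\int_0^rG(t)\,dt.\tag{10}$$

Both terms on the left are nonnegative, whatever the sign of $r$, and the right-hand side is bounded in $r$. Therefore

$$\mathbb E\{|y_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)|\}=\int_{\mathbb R}|t|\,u(t)\,dt<\infty .$$

Both integrals in (10) thus converge as $r\to\pm\infty$, and hence so does $u(r)$. Its two limits are zero, because $|t|u$ is integrable. Subtracting the limit of (10) at $-\infty$ from its limit at $+\infty$ gives

$$\mathbb E\{y_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)\}=\int_{\mathbb R}tu(t)\,dt=\int_{\mathbb R}G .$$

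In view of (9), this is the equality of the $k$th terms in (7). ∎

To deduce unbiasedness, we subtract (1) from (3):

$$\begin{aligned}N(\text{PG-URE}-\mathrm{MSE})={}&2\Big[\langle\boldsymbol x|\boldsymbol f(\boldsymbol y)\rangle-\big\langle\boldsymbol y\big|\boldsymbol f^{[-\zeta]}(\boldsymbol y)\big\rangle+\sigma^2\operatorname{Div}\boldsymbol f^{[-\zeta]}(\boldsymbol y)\Big]\\&+\sum_k\big(y_k^2-x_k^2-\zeta y_k-\sigma^2\big).\end{aligned}$$

The bracket is integrable with mean zero by Theorem 1.2. So is each term of the sum, since $y_k$ has mean $x_k$ and variance $\zeta x_k+\sigma^2$. As $\mathrm{MSE}\ge0$, we obtain $\mathbb E\{\text{PG-URE}\}=\mathbb E\{\mathrm{MSE}\}$ in $[0,+\infty]$.

## APPENDIX B
## THE CASE WITHOUT GAUSSIAN NOISE

Let $\sigma=0$. If also $\zeta=0$, then $\boldsymbol y=\boldsymbol x$ and (7) is trivial. If $\zeta>0$, let $P$ be the probability mass function of $\boldsymbol y$ on $(\zeta\mathbb Z)^N$. The recursion $n\zeta\pi_n=x_k\pi_{n-1}$, with $\pi_n=0$ for $n<0$, gives the discrete form of (5):

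$$v_kP(\boldsymbol v)=x_kP(\boldsymbol v-\zeta\boldsymbol e_k).$$

Multiply by $f_k(\boldsymbol v-\zeta\boldsymbol e_k)$ and sum over $\boldsymbol v$. The series on the right converges absolutely by the first condition in (4), and its sum is $\mathbb E\{x_kf_k(\boldsymbol y)\}$. Hence $y_kf_k(\boldsymbol y-\zeta\boldsymbol e_k)$ is integrable with this same expectation, which proves Theorem 1.2 in this case. ∎

## REFERENCES

[1] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, no. 6, pp. 1135–1151, 1981.

[2] J. C.-M. Peng, "Simultaneous estimation of the parameters of independent Poisson distributions," Dept. Statist., Stanford Univ., Tech. Rep. 78, 1975.

[3] H. M. Hudson, "A natural identity for exponential families with applications in multiparameter estimation," *Ann. Statist.*, vol. 6, no. 3, pp. 473–484, 1978.

[4] F. Luisier, T. Blu, and M. Unser, "Image denoising in mixed Poisson–Gaussian noise," *IEEE Trans. Image Process.*, vol. 20, no. 3, pp. 696–708, 2011.

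[5] Y. Le Montagner, E. D. Angelini, and J.-C. Olivo-Marin, "An unbiased risk estimator for image denoising in the presence of mixed Poisson–Gaussian noise," *IEEE Trans. Image Process.*, vol. 23, no. 3, pp. 1255–1268, 2014.

[6] D. Chen, J. Tachella, and M. E. Davies, "Robust equivariant imaging: A fully unsupervised framework for learning to image from noisy and partial measurements," in *Proc. CVPR*, 2022, arXiv:2111.12855.

[7] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[8] R. Averkamp and C. Houdré, "Stein estimation for infinitely divisible laws," *ESAIM Probab. Statist.*, vol. 10, pp. 269–276, 2006.

[9] B. Arras and C. Houdré, "On Stein's method for infinitely divisible laws with finite first moment," arXiv:1712.10051v3, 2018.

[10] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, vol. 23, no. 2, pp. 374–420, 2011.

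[11] S. Torres, "Tweedie calculus," arXiv:2604.14486, 2026.

[12] W. P. Ziemer, *Weakly Differentiable Functions*. New York, NY, USA: Springer, 1989.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Berlin, Germany: Springer, 1983.
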